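# Truthful Uniform Prices for Permit Allocation and Sharing with Bounded Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Nie, and Liu (2022) auction time-slot permits for a bottleneck and assign each winning commuter the role of solo driver, ridesharing driver, or rider. They state that the matching problem has the same value as its linear relaxation, and that Vickrey–Clarke–Groves (VCG) payments depend only on role and slot. We show that both statements fail, and we prove replacements. Suppose valuations, and their changes between adjacent slots, have known bounds, and let $H$ be the value bound plus the largest schedule cost of crossing the whole time window. The integrality gap is then at most $3H$, whatever the numbers of commuters and slots, although exact matching is NP-hard. Our main result is a randomized polynomial-time auction that needs no demand distribution. For every random draw, it is truthful and individually rational, and it charges one price per role and slot. For $I$ commuters, $M$ slots, and any fixed $\delta>0$, with probability at least $1-\delta$ it runs no deficit and loses $O(H\min\{I^{2/3},\sqrt I+I/M\})$ in welfare.

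**Keywords:** bottleneck • ridesharing • uniform pricing • integrality gap • random sampling

## 1. Introduction

Selling road access by time slot removes queues, and letting two commuters share a permit raises the number of people the road serves. The auction-based permit allocation and sharing system (A-PASS) of Li, Nie, and Liu (2022), hereafter LNL, does both. It solves a trilateral matching problem (TMP) among permits, drivers, and riders, and then charges VCG payments.

LNL's main results are that this policy is truthful (their Proposition 3) and that commuters with the same role and slot pay the same amount (their Proposition 4). The second result is what allows the auction to be published as a tariff. Computation rests on their Proposition 1, which equates the value of TMP with that of its linear relaxation. Deficits are handled by capping the number of shared rides. The cap is tuned by simulation from known distributions and has no welfare guarantee.

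Truthfulness holds, but an instance with four commuters contradicts the other two propositions. The cause is that a commuter can serve on either side of the ridesharing market. We therefore ask whether truthful uniform pricing is possible in this model, and at what cost. Our contributions are as follows.

- **Matching.** TMP is NP-hard for LNL's valuations (Proposition 1). Under the valuation bounds of Assumption 1, however, its relaxation can be rounded at a total cost of $3H$. This is tight up to a constant factor (Proposition 2).
- **Limits of pricing.** No deterministic mechanism is efficient, truthful, and uniformly priced if rejected commuters pay nothing (Proposition 3). Changing the payment rule therefore cannot repair LNL's result.
- **Main result.** Under Assumption 1, a randomized polynomial-time mechanism is exactly truthful, individually rational, and uniformly priced. On every valuation profile, with probability at least $1-\delta$, it has no deficit and its welfare loss is sublinear in $I$. For given $H$, the loss bound does not grow with the number of slots or with the capacity (Theorem 1).

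Section 2 reviews earlier work and Section 3 gives the model. Sections 4 and 5 treat matching and pricing. Section 6 constructs the mechanism, and Section 7 concludes. Two longer proofs are in the appendices.

## 2. Related Studies

### 2.1. Permits and Ridesharing

Wada and Akamatsu (2013) auction bottleneck permits without ridesharing. Sakai and Kawase (2026), also without ridesharing, obtain approximate truthfulness from anonymous slot tolls when users take prices as given.

Ostrovsky and Schwarz (2018) study competitive equilibria of carpool markets with tolls. Amin, Jaillet, and Wu (2021) tie the existence of such equilibria to the integrality of a linear program, and prove existence on series-parallel networks with a common carpool disutility. Tafreshian and Masoud (2020) use subsidies to stabilize markets with flexible roles. Iwase, Stein, and Gerding (2021) give a truthful, budget-balanced, polynomial-time ridesharing mechanism and evaluate its efficiency by experiment.

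### 2.2. Double Auctions Without Priors

McAfee (1992) avoids a deficit in a single-good market by giving up one trade. Learning from a random part of the bidders goes back to Goldberg, Hartline, and Wright (2001) and Baliga and Vohra (2003). Balcan et al. (2008) analyze such auctions through uniform convergence.

The closest mechanism to ours is MIDA (Segal-Halevi, Hassidim, and Aumann 2018), in which each half of a market trades at the other half's equilibrium prices. MIDA always balances its budget. However, it requires gross substitutes and sellers who each offer one kind of good, it uses two prices per good, and its guarantee weakens as goods are added. In A-PASS, every commuter can buy or sell a seat in every slot.

We borrow the ideas of sampling and trade reduction, but learn quantities instead of prices. Fixed quantities leave an assignment market, where VCG payments are competitive prices (Demange 1982, Leonard 1983). The new work is to choose integer quantities that control both welfare and profit, with errors independent of the number of slots.

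## 3. Permit Allocation and Sharing Model

### 3.1. Preliminaries

There is a set $\mathcal I$ of $I$ commuters and a set $\mathcal M=\{1,\dots,M\}$ of slots. Each slot admits an integer number $C$ of vehicles. A vehicle carries a solo driver (role $0$), or a ridesharing driver (role $1$) and a rider (role $-1$).

A *position* is a pair $j=(k,m)$ of a role and a slot. Commuter $i$ has a private value $v_{i,j}$ for position $j$, possibly negative, and value zero for rejection. Utility is value minus payment. LNL use

$$
v_{i,0,m}=\lambda_i-b_i|t_i-m|,\qquad v_{i,1,m}=v_{i,0,m}-p_i,\qquad v_{i,-1,m}=\mu_i-b_i|t_i-m|. \tag{1}
$$

Our negative results use only valuations (1) with nonnegative parameters. Our positive results hold for all valuations satisfying the following assumption.

**Assumption 1.** *The platform knows numbers $\bar v>0$ and $\bar b\ge0$ such that every true or reported valuation lies in*

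$$
\mathcal P=\{P\in\mathbb R^{3M}: |P_{k,m}|\le\bar v,\ \ |P_{k,m+1}-P_{k,m}|\le\bar b\}.
$$

Put $H=\bar v+\bar bM$. For (1), $\bar b$ can be any upper bound on the $b_i$. Since $\bar b$ is a cost per slot, $H$ does not change when a fixed time window is divided more finely. Asymmetric, nonlinear, and role-dependent schedule costs are allowed.

### 3.2. Desired Properties

**Definition 1.** A mechanism is *incentive compatible* (IC) if truthful reporting is a dominant strategy. It is *individually rational* (IR) if truthful commuters have nonnegative utility. It is *uniformly priced* if commuters assigned the same position pay the same amount.

*Welfare* is the sum of the assigned values, and *profit* is the sum of the payments. A mechanism is *efficient* if it always maximizes reported welfare.

## 4. Trilateral Matching Problem

A *quota vector* $n\ge0$ gives the number of commuters in each position. Write $|n|=\sum_j n_j$. For a nonempty group $S\subseteq\mathcal I$ and $|n|\le|S|$, define

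$$
G_S(n)=\max\Big\{\sum_{i\in S}\sum_j v_{i,j}w_{i,j}:\ w\ge0,\ \sum_j w_{i,j}\le1,\ \sum_{i\in S}w_{i,j}=n_j\Big\}. \tag{2}
$$

This is a transportation problem, so it has an integer optimum when $n$ is integer.

Given a set $O$ of open slots, call $n$ *admissible* for $(S,O)$ if $|n|\le|S|$, $n$ vanishes outside $O$, and

$$
n_{1,m}=n_{-1,m},\qquad n_{0,m}+n_{1,m}\le C\qquad(m\in O).
$$

Let $V^{LP}(S,O)$ be the maximum of $G_S$ over admissible vectors, and put $V^{LP}=V^{LP}(\mathcal I,\mathcal M)$. The optimal welfare $V$ is the maximum of $G_{\mathcal I}$ over integer vectors admissible for $(\mathcal I,\mathcal M)$.

The numbers $V$ and $V^{LP}$ are the values of LNL's Problems (4) and (5). Their driving variables $x$ and pairing variables $y$ give

$$
w_{i,1,m}=\sum_{i'}y_{i,i',m},\qquad w_{i,-1,m}=\sum_{i'}y_{i',i,m},\qquad w_{i,0,m}=x_{i,m}-w_{i,1,m}.
$$

Conversely, an integer $w$ can be paired arbitrarily within each slot. A fractional $w$ gives $y_{i,i',m}=w_{i,1,m}w_{i',-1,m}/n_{1,m}$ whenever $n_{1,m}>0$.

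### 4.1. Limits of the Relaxation

**Example 1.** There is one slot, $C=2$, and there is no schedule cost.

| Commuter | $(\lambda_i,p_i,\mu_i)$ | Solo | Ridesharing driver | Rider |
|---|---|---|---|---|
| 1 | (0, 10, 10) | 0 | −10 | 10 |
| 2 | (8, 18, 10) | 8 | −10 | 10 |
| 3 | (1, 1, 5) | 1 | 0 | 5 |
| 4 | (1, 1, 0) | 1 | 0 | 0 |

Here $V=20$, attained only when 3 and 4 drive and 1 and 2 ride. Let the subscript $-i$ denote removal of commuter $i$. Then $V_{-1}=13$, with 2 driving alone and 4 driving 3. Also $V_{-2}=11$, with 1 riding and one commuter driving alone.

Without commuter 2, give weight $1/2$ to each of the driver–rider pairs $(3,1)$, $(4,1)$, and $(4,3)$. This is feasible for the relaxation and has value $12.5>11$. Hence LNL's Proposition 1 is false as stated, and so is the total unimodularity asserted in their Proposition 5.

**Proposition 1.** *Computing $V$ is NP-hard, even for valuations (1) and $C=1$.*

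**Proof.** See Appendix A. □

### 4.2. A Gap Independent of Market Size

For a price vector $P$, let $u_i(P)=\max\{0,\max_j(v_{i,j}-P_j)\}$.

**Lemma 1.** *Under Assumption 1, for $n\ge0$ with $|n|\le|S|$,*

$$
G_S(n)=\min_{P\in\mathcal P}\Big\{\sum_{i\in S}u_i(P)+P\cdot n\Big\}. \tag{3}
$$

*In particular, $G_S$ is concave and continuous.*

**Proof.** The dual of (2) minimizes $\sum_i u_i+P\cdot n$ subject to $u\ge0$ and $u_i+P_j\ge v_{i,j}$. It suffices to find a dual optimum with $P\in\mathcal P$.

Take any optimum and let $a=\min_i u_i$. Subtract $a$ from every $u_i$ and add it to every $P_j$. The objective changes by $a(|n|-|S|)\le0$. Then lower each $P_j$ to $\max_i(v_{i,j}-u_i)$.

Since $u\ge0$ and some $u_i=0$, we have $|P_j|\le\bar v$. A maximum of functions that change by at most $\bar b$ between adjacent slots has the same property. Thus $P\in\mathcal P$. □

Because dual prices vary slowly over time, we only need to round cumulative quotas accurately. We use the standard flow approach to matrix rounding (Baranyai 1975, Doerr et al. 2006).

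**Lemma 2.** *Under Assumption 1, from any admissible $n$ one can compute in polynomial time an integer admissible $n'$ with $|n'|\le|n|$, with no more shared rides than $n$, and with*

$$
|P\cdot(n-n')|\le3H\ \text{ for all }P\in\mathcal P,\qquad |G_S(n)-G_S(n')|\le3H. \tag{4}
$$

**Proof.** Scale down the solo quotas so that their total falls to its integer part. Do the same for the shared rides. Call the result $\tilde n$. Then $\tilde n\le n$ and $|n-\tilde n|<3$, so $|P\cdot(n-\tilde n)|\le3\bar v$.

Form a $3\times M$ array whose rows hold the solo vehicles, the shared vehicles, and the unused capacity under $\tilde n$. Closed slots have capacity zero. Consider all nonnegative arrays with the same column sums in which each prefix sum of the first two rows lies between the floor and the ceiling of its present value.

The columns form one laminar family of cells, and the row prefixes form another. The incidence matrix of a union of two laminar families is totally unimodular (Schrijver 2003, Theorem 41.11). A vertex of this nonempty polytope is therefore integer. It defines an admissible $n'$ with the same role totals as $\tilde n$.

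For each role $k$, the prefix sums $D_m=\sum_{l\le m}(n'_{k,l}-\tilde n_{k,l})$ satisfy $|D_m|\le1$ and $D_M=0$. Summation by parts gives

$$
\Big|\sum_mP_{k,m}(n'_{k,m}-\tilde n_{k,m})\Big|=\Big|\sum_{m<M}(P_{k,m}-P_{k,m+1})D_m\Big|\le\bar bM.
$$

Adding the three roles proves the first bound in (4). The second follows from (3). □

**Proposition 2.** *Under Assumption 1, a matching of welfare at least $V^{LP}-3H$ can be found in polynomial time. In particular, $V^{LP}-V\le3H$. The constant 3 cannot be replaced by a number below $1/2$.*

**Proof.** Apply Lemma 2 to optimal fractional quotas and solve (2). For the lower bound, take three commuters with $\lambda_i=p_i=b_i=0$ and $\mu_i=\bar v$, with $C=2$ and $\bar b=0$. Then $V=H$ and $V^{LP}=3H/2$. □

Rounding adds no shared rides, so the same upper bound holds when both problems include LNL's cap on their number.

## 5. Pricing Policies

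### 5.1. Efficiency Excludes Uniform Prices

In Example 1, the VCG payments $10-(V-V_{-i})$ of the two riders are $3$ and $1$.

LNL's Algorithm 1 evaluates $V_{-i}$ by the relaxation, but this does not restore equality. List prices in the order solo, ridesharing driver, rider. Without commuter 1, the prices $(1,-2,3)$ leave total surplus $11$ and collect $1$ per vehicle, so $V^{LP}_{-1}=13$. Without commuter 2, the prices $(0,-2.5,2.5)$ leave total surplus $12.5$ and collect nothing, so $V^{LP}_{-2}=12.5$. The riders then pay $3$ and $2.5$. LNL's Proposition 4 fails under either reading.

The usual threshold argument shows that no other payment rule helps.

**Proposition 3.** *On valuations (1), no deterministic mechanism that charges rejected commuters zero is efficient, IC, and uniformly priced. This holds already for $I=4$, $M=1$, and $C=2$.*

**Proof.** In Example 1, fix $i\in\{1,2\}$ and the other three reports. By IC, all reports that make $i$ a rider lead to the same payment $q_i$.

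Let $i$ report the values $(0,-10,z)$ with $0\le z\le10$. The best welfare is $z+10$ if $i$ rides, at most $10$ if $i$ drives, and $V_{-i}>10$ if $i$ is rejected. Efficiency thus makes $i$ a rider when $z>V_{-i}-10$ and rejects $i$ when $z<V_{-i}-10$.

IC requires $z\ge q_i$ in the first case and $z\le q_i$ in the second. Hence $q_1=3$ and $q_2=1$. At the original profile, both commuters ride in the same slot. □

### 5.2. Pricing with Fixed Quotas

Uniform prices return once the quotas are fixed.

**Algorithm 1 (Quota Auction).** The input is a group $S$, its reports, and an integer admissible $n$ with $|n|<|S|$.

1. Solve (2). Let $X(i)$ be the position of $i$. Write $X(i)=o$ for rejection, with $v_{i,o}=0$.
2. Build a directed graph on the positions and $o$. For every $i\in S$ and every node $j\ne X(i)$, add an arc from $X(i)$ to $j$ of weight $v_{i,j}-v_{i,X(i)}$.
3. Let $P_j$ be the largest weight of a path from $o$ to $j$, with $P_o=0$. Charge commuter $i$ the amount $P_{X(i)}$.

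The next statement is the Demange–Leonard theorem, adapted to quotas that must be filled exactly and to values of either sign. Prices may be negative.

**Proposition 4.** *Under Assumption 1, for fixed $S$ and $n$, Algorithm 1 runs in polynomial time and is IC, IR, and uniformly priced. Its prices lie in $\mathcal P$, commuter $i$ obtains utility $u_i(P)$, and*

$$
G_S(n)=\sum_{i\in S}u_i(P)+P\cdot n. \tag{5}
$$

**Proof.** Moving commuters around a simple cycle preserves the quotas, so no cycle has positive weight. Some commuter is rejected, so every node is reachable from $o$. Longest paths can therefore be computed in polynomial time, and

$$
P_j\ge P_{X(i)}+v_{i,j}-v_{i,X(i)}\qquad\text{for all }i\text{ and all nodes }j.
$$

Thus $v_{i,X(i)}-P_{X(i)}=u_i(P)\ge0$, which gives IR and (5). The last arc of a longest path is tight, so $P_j=\max_i(v_{i,j}-u_i(P))$. As in Lemma 1, this gives $P\in\mathcal P$. Prices are uniform by construction.

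We claim that $G_{S\setminus i}(n)=G_S(n)-u_i(P)$, where $G_\emptyset(0)=0$. Weak duality and (5) give "$\le$". If $i$ is rejected, "$\ge$" is immediate. Otherwise, remove $i$ and move commuters along a longest simple path from $o$ to $X(i)$. This path uses no arc of $i$. It refills the vacancy and adds $P_{X(i)}$ to the others' welfare, which proves the claim.

Consequently, at every report profile, $i$ pays $G_{S\setminus i}(n)-\sum_{i'\ne i}v_{i',X(i')}$. Her utility is her true value plus the others' reported values, less a term she cannot affect. Truthful reporting maximizes this quantity. □

## 6. Implementation Without Demand Distributions

It remains to choose a group's quotas without using that group's reports. Fix $\delta\in(0,1)$ and put $\Lambda=\ln(4/\delta)$. Draw a uniformly random subset $\mathcal I_1$ of prescribed size $I_1$, where $1\le I_1\le I/2$. Let $\mathcal I_2$ be its complement, of size $I_2$. Choose a rational $\eta\in[\eta_0,2\eta_0]$, where

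$$
\eta_0=\frac{HI\,(45+5\sqrt\Lambda)}{\sqrt{I_1}}\ \ge\ 45H\sqrt I. \tag{6}
$$

### 6.1. Learning Quotas and Controlling the Deficit

Write $\phi_S(P)=|S|^{-1}\sum_{i\in S}u_i(P)$.

**Lemma 3.** *Under Assumption 1, for every valuation profile, with probability at least $1-\delta$,*

$$
|\phi_{\mathcal I_1}(P)-\phi_{\mathcal I}(P)|\le\eta/I\qquad\text{for all }P\in\mathcal P. \tag{7}
$$

**Proof.** See Appendix B. □

For $y\ge0$ with $|y|\le1$, let $g_S(y)=G_S(|S|y)/|S|$. By (3), $g_S(y)=\min_{P\in\mathcal P}\{\phi_S(P)+P\cdot y\}$. Since $I_1\phi_{\mathcal I_1}+I_2\phi_{\mathcal I_2}=I\phi_{\mathcal I}$, event (7) implies, for all such $y$,

$$
|g_{\mathcal I_s}(y)-g_{\mathcal I}(y)|\le\eta/I\quad(s=1,2),\qquad |g_{\mathcal I_1}(y)-g_{\mathcal I_2}(y)|\le\eta/I_2. \tag{8}
$$

**Algorithm 2 (Quota Selection).** The input is one of the two groups, $S$, its open slots $O$, and the reports of the other group, $T$.

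1. Define $\hat G(n)=|S|\,g_T(n/|S|)$. Find an admissible $\hat n$ that maximizes $\hat G$, and let $\hat V=\hat G(\hat n)$.
2. If $\hat V<6\eta$, return $n=0$.
3. Find the least $\theta\in[0,1]$ with $\hat G(\theta\hat n)\ge\hat V-3\eta$.
4. Return the rounding $n$ of $\theta\hat n$ given by Lemma 2.

Steps 1 and 3 are linear programs, and no step uses a report from $S$. In Step 3, continuity and $\hat G(0)=0$ give $0<\theta<1$ and $\hat G(\theta\hat n)=\hat V-3\eta$. Hence $|n|<|S|$ for all reports, as Algorithm 1 requires.

Step 3 gives up more welfare than the estimation error can account for. True welfare is therefore still increasing along the ray through $\hat n$, and this forces the competitive prices to yield a profit.

**Lemma 4.** *Suppose Assumption 1 and (7) hold. Algorithm 1, run with the quotas of Algorithm 2, has welfare at least $V^{LP}(S,O)-7\eta$ and nonnegative profit.*

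**Proof.** By (8), $|\hat G-G_S|\le\eta$ on admissible vectors, so $\hat V\ge V^{LP}(S,O)-\eta$. If Step 2 returns zero, then $V^{LP}(S,O)<7\eta$ and the profit is zero.

Otherwise, (4) and (6) give

$$
G_S(n)\ge\hat G(\theta\hat n)-\eta-3H\ge V^{LP}(S,O)-5\eta-3H\ge V^{LP}(S,O)-7\eta.
$$

Let $P$ be the prices of Algorithm 1, so that the profit is $P\cdot n$. By (3), (5), and then (4),

$$
G_S(\hat n)\le G_S(n)+P\cdot(\hat n-n)\le G_S(\theta\hat n)+(1-\theta)P\cdot\hat n+6H.
$$

Also $G_S(\hat n)-G_S(\theta\hat n)\ge3\eta-2\eta=\eta$. Hence $(1-\theta)P\cdot\hat n\ge\eta-6H\ge\eta/2$, and so $P\cdot\hat n\ge\eta/2$.

Next, $3\eta\le\hat G(\theta\hat n)\le\theta HI$, so $\theta\ge3\eta/(HI)$. Using (4) and (6) once more,

$$
P\cdot n\ge\theta P\cdot\hat n-3H\ge\frac{3\eta^2}{2HI}-3H>0.\qquad\square
$$

### 6.2. One Price per Role and Slot

Running two auctions in the same slot would produce two prices. We avoid this in either of two ways.

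**Algorithm 3 (Sampled Quota Auction).** Select one of two designs before reading any report.

- *Single market.* Set $I_1=\min\{\lfloor I/2\rfloor,\lceil I^{2/3}\Lambda^{1/3}\rceil\}$. Reject $\mathcal I_1$ and open all slots to $\mathcal I_2$.
- *Alternating slots.* Set $I_1=\lfloor I/2\rfloor$. Close slot $M$ if $M$ is odd. Of the remaining slots, open the odd ones to $\mathcal I_1$ and the even ones to $\mathcal I_2$.

For each group that has been given slots, choose quotas by Algorithm 2 and run Algorithm 1. Pair drivers with riders arbitrarily within each slot.

We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold, and let $I\ge2$ and $\delta\in(0,1)$. Both designs of Algorithm 3 run in polynomial time and have the following properties.*

*(i) For every random draw, the mechanism is feasible, IC, IR, and uniformly priced, and rejected commuters pay nothing.*

*(ii) For every valuation profile reported truthfully, with probability at least $1-\delta$, the profit is nonnegative and the welfare is at least*

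$$
V-2HI_1-7\eta\quad\text{(single market)},\qquad V-2HI/M-16\eta\quad\text{(alternating slots)}.
$$

*Consequently, by choosing the design from $I$, $M$, and $\delta$ alone, the welfare loss in (ii) can be made at most*

$$
cH\min\Big\{I^{2/3}\Lambda^{1/3},\ \sqrt{I\Lambda}+\frac IM\Big\},
$$

*where $c$ is an absolute constant.*

**Proof.** (i) Fix the draw. A commuter's report affects neither the membership nor the quotas of her own auction. Proposition 4 therefore gives IC and IR. A sampled commuter in the single market receives zero whatever she reports. Each slot belongs to at most one auction, so capacities are respected and each position has one price.

(ii) Assume (7). By Lemma 4, every auction has nonnegative profit.

*Single market.* Take an optimal matching and delete every vehicle that carries a member of $\mathcal I_1$. This shows that $V^{LP}(\mathcal I_2,\mathcal M)\ge V-2HI_1$. Lemma 4 gives the stated bound.

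*Alternating slots.* Start from an optimal matching. If $M$ is odd, reject the at most $I/M$ commuters in its least populated slot, and move every later vehicle one slot earlier. This empties slot $M$ at a cost of at most $\bar vI/M+\bar bI=HI/M$. For either parity, we obtain an admissible $n^*$ that avoids the closed slot and satisfies $G_{\mathcal I}(n^*)\ge V-HI/M$.

Let $\gamma=I_1/I\le1/2$. By (8),

$$
G_{\mathcal I_1}(\gamma n^*)\ge\gamma G_{\mathcal I}(n^*)-\gamma\eta.
$$

By concavity, $G_{\mathcal I_2}(0)=0$, and (8),

$$
G_{\mathcal I_2}(\gamma n^*)\ge\frac{I_1}{I_2}\,G_{\mathcal I_2}\Big(\frac{I_2}{I}n^*\Big)\ge\gamma G_{\mathcal I}(n^*)-\gamma\eta.
$$

Since $0\le1-2\gamma\le1/I$ and $G_{\mathcal I}(n^*)\le HI$, these two values sum to at least $G_{\mathcal I}(n^*)-H-\eta$.

In each pair of slots $\{2r-1,2r\}$, move each group's fractional assignment into the slot open to that group. Drivers and riders stay balanced, and each load is at most $2\gamma C\le C$. The total cost is at most $\bar bI\le HI/M$. With $O_s$ the slots open to $\mathcal I_s$, we obtain

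$$
V^{LP}(\mathcal I_1,O_1)+V^{LP}(\mathcal I_2,O_2)\ge V-2HI/M-H-\eta.
$$

Applying Lemma 4 to both groups and using $H\le\eta$ gives the stated bound.

*Rates.* Note that $\Lambda>1$. For alternating slots, $I_1\ge I/3$, so $\eta=O(H\sqrt{I\Lambda})$. For the single market, suppose first that $I_1=\lceil I^{2/3}\Lambda^{1/3}\rceil$. Then both $HI_1$ and $\eta$ are $O(HI^{2/3}\Lambda^{1/3})$. Otherwise $I^{2/3}\Lambda^{1/3}>I/3$, and the trivial loss bound $2HI$ suffices. □

Three remarks follow.

First, fix $\delta$ and suppose $V$ is at least a fixed positive fraction of $HI$. The relative loss is then $O(I^{-1/3})$ for every $M$, and $O(I^{-1/2})$ once $M\ge\sqrt I$. No individual slot needs to be a large market.

Second, the prices work as a posted tariff. By Proposition 4, each auction participant receives an option she most prefers, at those prices, among rejection and all positions in her group's slots.

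Third, every price lies in $[-\bar v,\bar v]$. The deficit therefore never exceeds $\bar vI$, and its expectation is at most $\delta\bar vI$.

## 7. Conclusions

With flexible roles, exact matching is NP-hard, and exact efficiency conflicts with truthful uniform pricing when rejected commuters pay nothing. Under Assumption 1, both obstacles are small relative to $HI$ in a large market. Rounding costs at most $3H$. Truthfulness, individual rationality, uniform prices, and a deficit probability of at most $\delta$ can be had together at sublinear welfare cost.

The guarantee has limits. The constants in (6) are large, so Theorem 1 is an asymptotic result. We have not shown that its rates are optimal, and a deficit remains possible with probability up to $\delta$. We leave open whether uniform prices allow a smaller loss, a deterministic mechanism, or no deficit on every draw.

## Appendix A. Proof of Proposition 1

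We reduce from planar monotone rectilinear 3-SAT, which is NP-complete (de Berg and Khosravi 2012). The variables lie along a line. Each clause has at most three literals and is either all positive and drawn above the line, or all negative and drawn below it. Clauses are joined to their variables by vertical legs, without crossings.

**Slots.** Replace each variable by one copy per occurrence. List the copies for positive occurrences first and those for negative occurrences second, each in left-to-right order. Add the clause $\neg x_h\vee x_{h+1}$ between consecutive copies of the same variable.

This preserves satisfiability. In one direction, give each copy the value of its variable. In the other, set a variable true exactly when one of its positive copies is true, in which case all its negative copies are true as well.

Give each copy two consecutive slots, for $x_h$ and then $\neg x_h$. The *legs* of a clause $c$ are the slots of its literals. Its *span* $[l_c,r_c]$ is the smallest interval containing them. Call the original positive clauses *upper* and the original negative clauses *lower*. Call $\neg x_h\vee x_{h+1}$ lower if $x_{h+1}$ is a positive copy, and upper otherwise.

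Each slot is now a leg of at most one clause on each side. For two clauses on the same side, either the spans are disjoint or one span lies strictly between consecutive legs of the other. For the original clauses, this follows from the drawing. Each added clause occupies two adjacent slots that are otherwise unused on its side.

**Reference prices.** Let $N$ be the number of clauses, $K=M+1$, and $L=K^{N+1}$. Let $d(c)$ count the clauses on the side of $c$ whose spans contain that of $c$. Define

$$
T_c(m)=K^{d(c)}\big(r_c-l_c+1-|2m-l_c-r_c|\big).
$$

This function lies in $[K^{d(c)},MK^{d(c)}]$ on the span and is negative at all other slots.

Set $P_{1,m}=T_c(m)$ if $m$ is a leg of an upper clause $c$, and $P_{1,m}=L$ otherwise. Define $P_{-1,m}$ in the same way from the lower clauses. Put $P_{0,m}=P_{1,m}+P_{-1,m}$. All prices lie in $[1,2L]$.

Let $k(c)=1$ for upper clauses and $k(c)=-1$ for lower clauses. Then

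$$
T_c(m)\le P_{k(c),m},\quad\text{with equality exactly at the legs of }c. \tag{9}
$$

Indeed, a slot in the span that is not a leg either has price $L$ or is a leg of a clause nested inside $c$. In both cases, its price is at least $K^{d(c)+1}$.

**Commuters.** Any *tent* $f(m)=a-b|t-m|$ with $a,b\ge0$ yields three kinds of valuation (1):

- A *driver type*, with $\lambda=a$ and $p=\mu=0$, has value $f$ in roles $0$ and $1$.
- A *rider type*, with $\mu=a$ and $\lambda=p=0$, has value $f$ in role $-1$.
- A *solo type*, with $\lambda=p=a$ and $\mu=0$, has value $f$ in role $0$.

All their other values are nonpositive. Create the following commuters:

- For each clause $c$, one commuter with tent $T_c+1$, of driver type if $c$ is upper and of rider type if $c$ is lower.
- For each copy, with slots $m$ and $m+1$, a solo type whose tent has slope $4L$ and takes the values $P_{0,m}+1$ and $P_{0,m+1}+1$ there. Its peak is at $t=m+\frac12+(P_{0,m+1}-P_{0,m})/(8L)$, and it is negative at all other slots.
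- For each slot $m$, two *fillers*, one of driver type and one of rider type. Their tents have slope $4L$, peak at $m$, and have heights $P_{1,m}$ and $P_{-1,m}$, respectively.

All numbers have polynomial bit length. Set $C=1$.

**Equivalence.** Define surplus as value minus reference price, and as zero for a rejected commuter. By (9), a clause commuter has surplus at most $1$, with equality only in role $k(c)$ at a leg. A copy commuter has surplus at most $1$, with equality only as a solo driver in one of its two slots. Fillers have surplus at most $0$. The prices in any vehicle in slot $m$ sum to $P_{0,m}>0$. Hence

$$
V\le Z:=\sum_mP_{0,m}+N+M/2.
$$

Suppose $V=Z$. Each copy commuter then drives alone in one of its two slots. Declare the literal of that slot false. Each clause commuter is in a shared vehicle at one of its legs. Since $C=1$, the literal of that leg is true, so the formula is satisfied.

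Conversely, take a satisfying assignment. Put each copy commuter in the slot of its false literal. Put each clause commuter at one true leg in role $k(c)$. No two of them claim the same position. Use fillers to complete a shared vehicle in the slot of every true literal. The welfare is $Z$. □

## Appendix B. Proof of Lemma 3

We use the covering argument for Lipschitz functions of Kolmogorov and Tikhomirov (1959) and the chaining method of Dudley (1967). We also use the following inequality (Hoeffding 1963, Theorems 2 and 4). Draw $I_1$ numbers without replacement from a list lying in an interval of length $R$. Their mean differs from the mean of the list by more than $R\sqrt{t/(2I_1)}$ with probability at most $2e^{-t}$.

**Nets.** Fix $0<r\le H$ and let $\varepsilon=r/3$. For $P\in\mathcal P$, interpolate each of its three role functions linearly on $[1,M]$. Record $\lfloor P_k(x)/\varepsilon\rfloor$ at the points $x=1,\,1+\varepsilon/\bar b,\,1+2\varepsilon/\bar b,\dots$ of $[1,M]$. If $\bar b=0$, use only $x=1$.

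For each role, the first entry has at most $2\bar v/\varepsilon+2$ possible values. Each later entry differs from its predecessor by at most one. Two vectors with the same record are within $3\varepsilon=r$ in the maximum norm. One representative per record therefore gives an $r$-net of $\mathcal P$, and the logarithm of its size is at most

$$
3\Big[\ln\Big(\frac{2\bar v}{\varepsilon}+2\Big)+\frac{\bar bM}{\varepsilon}\ln3\Big]\le3\ln2+\frac{9.9H}{r}\le\frac{12H}{r}.
$$

**Chaining.** For $l\ge1$, let $\pi_lP$ be a nearest point to $P$ in the net of radius $H2^{-l}$. Let $\pi_0P=0$. There are at most $\exp(18\cdot2^l)$ pairs $(\pi_lP,\pi_{l-1}P)$, and the two members of each pair are within $3H2^{-l}$ of each other. Each $u_i$ is 1-Lipschitz in the maximum norm. Hence

$$
u_i(P)=u_i(0)+\sum_{l\ge1}\big[u_i(\pi_lP)-u_i(\pi_{l-1}P)\big],
$$

where $u_i(0)\in[0,H]$ and the $l$th difference lies in $[-3H2^{-l},3H2^{-l}]$.

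Apply Hoeffding's inequality to $u_i(0)$ with $t=\Lambda$. Apply it to each pair at level $l$ with $t_l=18\cdot2^l+l+\Lambda\le19\cdot2^l+\Lambda$. The total failure probability is at most $2e^{-\Lambda}\sum_{l\ge0}e^{-l}<\delta$.

Outside the failure event, for every $P\in\mathcal P$,

$$
|\phi_{\mathcal I_1}(P)-\phi_{\mathcal I}(P)|
\le\frac H{\sqrt{I_1}}\Big[\sqrt{\Lambda/2}+3\sqrt2\sum_{l\ge1}2^{-l}\big(\sqrt{19}\,2^{l/2}+\sqrt\Lambda\big)\Big]
\le\frac{H(45+5\sqrt\Lambda)}{\sqrt{I_1}}.
$$

The right side equals $\eta_0/I\le\eta/I$. □
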